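# The information in a set of quantile restrictions for binary response models with validation data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study binary response models in which the latent variable has linear conditional quantiles at the levels in a closed set $T$. Besides $n$ binary responses, the latent variable itself is recorded for $m=o(n)$ individuals. In either sample alone, restrictions at other levels do not improve the rate at which the normalized coefficient at a given level can be estimated. We show that in the combined sample they determine it. For arbitrary $T$, and $m$ above an explicit power of $n$, we find the efficiency bound including its constant. It is the Green function of a one-dimensional differential operator whose potential is essentially the reciprocal distance to $T$. The information is of order $m\log(n/m)$ for finitely many levels and $m^{1/(1+\alpha)}n^{\alpha/(1+\alpha)}$ for a regular set of dimension $\alpha$. For an interval it is a matrix geometric mean. The bound is attained by an estimator that requires no non-convex optimization.

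## 1 Introduction

Whether a household accepts a price, or a worker a wage offer, is cheap to record. The valuation behind the decision is expensive to measure, and a survey may elicit it only from a small subsample. The data then consist of many observations of $Y=\mathbf 1\{Y^*\ge 0\}$ and covariates $W$, together with a few observations of $(Y^*,W)$.

Manski (1975, 1985) analysed binary responses under the restriction that one conditional quantile of $Y^*$ is linear in $W$. The coefficient is identified up to scale, and his estimator converges at rate $n^{-1/3}$ [Kim and Pollard (1990)]. The semiparametric information is zero [Chamberlain (1986)], and with $k$ derivatives the optimal rate is $n^{-k/(2k+1)}$ [Horowitz (1992, 1993)]. Kordas (2006) considered finitely many quantile levels. Volgushev (2013) imposed linearity on a general set $T$ of levels and proved that the smoothed estimators at distinct levels are asymptotically independent. Their errors resemble white noise, whereas those of the regression quantiles of Koenker and Bassett (1978) are locally Brownian.

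It is natural to ask what enlarging $T$ buys at a fixed level $\tau\in T$. With only one of the two samples, it does not change the rate [Remark 2.5]. The contrast between the two error processes suggests a different answer when both are available. White noise can be averaged over levels if the differences between the coefficients are known, and an estimator with Brownian errors measures differences between nearby levels very accurately.

We determine how much information the two samples jointly carry, as a function of $T$. To our knowledge this question has not been considered. The answer is the variational formula (2.2), for which we prove a local asymptotic minimax bound and construct an estimator attaining it. The following are special cases.

| Levels at which linearity is imposed | Order of the information |
|---|---|
| a fixed finite set | $m\log(n/m)$ |
| a grid with spacing $1/K$ | $m(\Lambda_K+\sqrt{K\Lambda_K})$, where $\Lambda_K=\log(1+n/(mK))$ |
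| a regular set of dimension $\alpha$ | $m^{1/(1+\alpha)}n^{\alpha/(1+\alpha)}$ |
| an interval | $\sqrt{mn}$ |

Thus a sample with zero information of its own multiplies the information in the validation sample by a diverging factor. The size of that factor is set by the geometry of $T$ near $\tau$.

The closest earlier work concerns auxiliary data. Robins, Rotnitzky and Zhao (1994) and Chen, Hong and Tarozzi (2008) give efficiency theory for a fixed validation fraction. Chakrabortty, Dai and Carroll (2022) and Takeishi, Ding and He (2026) use large auxiliary samples in quantile problems, and Chen, Lin, Wang and Ying (2017) pool quantile levels in a single continuous sample. These results concern the variance of estimators converging at the usual parametric rate. Huang (1999) combines exact and interval-censored observations when the proportion of exact ones does not vanish. We borrow the control variate idea from this literature. The use of a Green function as a smoothing kernel is familiar from splines [Silverman (1984)].

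Section 2 contains the bound, the estimator and the examples. Section 3 treats choice probabilities, and Section 4 discusses implementation and scope. The proofs are in Section 5.

## 2 Estimating the coefficients from two samples

Write $W=(Z,X^\top)^\top$ with $X\in\mathbb R^d$. Let $F(y|w)$, $f(y|w)$ and $q_t(w)$ be the conditional distribution function, density and quantile function of $Y^*$.

**(M)** We observe $n$ copies of $(Y,W)$ and $m$ copies of $(Y^*,W)$, all independent. For a known compact set $T\subset(0,1)$ containing $\tau$, we have $q_t(w)=w^\top\beta_t$ for all $t\in T$ and all $w$ in the support $\mathcal W$ of $W$.

With $\beta_t=(\beta_{t,1},b_t^\top)^\top$, the target is the usual normalized coefficient $\bar b_\tau=b_\tau/\beta_{\tau,1}$. Fix an integer $k\ge2$ and a constant $C_0$.

**(D1)** $\mathcal W=[-1,1]\times\mathcal X$ with $|x|\le C_0$ on $\mathcal X$. The eigenvalues of $E[WW^\top]$ are at least $1/C_0$, and $P(|W-w|\le s)\ge s^{d+1}/C_0$ for $w\in\mathcal W$ and $s\le1$. The density $f_{Z|X}(\cdot|x)$ is $C_0$-Lipschitz on $[-1,1]$ with values in $[1/C_0,C_0]$.

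**(D2)** $F(y|z,x)$ has continuous derivatives in $(y,z)$ up to order $k$, bounded by $C_0$. Both $F$ and $f$ are $C_0$-Lipschitz in $w$.

**(A)** $\beta_{\tau,1}\ge1/C_0$, $|\beta_\tau|\le C_0$, and $|x^\top\bar b_\tau|\le1-1/C_0$ on $\mathcal X$.

**(Q)** $1/C_0<\tau<1-1/C_0$, and $f(y|w)\ge1/C_0$ whenever $|F(y|w)-\tau|\le1/C_0$.

Let $\mathcal P(T,k,C_0)$ be the resulting class of distributions. The vector $X$ may contain an intercept and discrete covariates. Unless stated otherwise, $T$, $\tau$ and the distribution may depend on $n$.

### 2.1 The information

Put $\varphi(w)=f(w^\top\beta_\tau|w)$, $A=E[\varphi(W)^2WW^\top]$ and $L=\beta_{\tau,1}^{-1}(-\bar b_\tau,\mathrm{Id}_d)$. The matrix $L$ is the derivative of $\beta_\tau\mapsto\bar b_\tau$. Define

$$
H=(LA^{-1}L^\top)^{-1},\qquad
Q=\beta_{\tau,1}\int f_{Z|X}(-x^\top\bar b_\tau|x)\,\varphi(-x^\top\bar b_\tau,x)\,xx^\top dP_X(x).
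$$

Optimally weighted quantile regression estimates $\bar b_\tau$ with asymptotic variance $\tau(1-\tau)H^{-1}/m$ [Newey and Powell (1990)]. The matrix $Q$ is the curvature $Q_0(\tau)$ of the maximum score criterion in Volgushev (2013). Both matrices have eigenvalues bounded away from zero and infinity.

The set $T$ enters through one function. Let $t_-<t<t_+$ be the neighbours of $t\notin T$ in $T\cup\{0,1\}$, and set

$$
\rho(t)=\frac{(t-t_-)(t_+-t)}{t_+-t_-},\qquad
\varepsilon=\tau(1-\tau)\frac mn,\qquad
V(t)=\frac1{\rho(t)+\varepsilon},\tag{2.1}
$$

with $\rho=0$ on $T$. The function $\rho$ is $1$-Lipschitz, and near $\tau$ it lies between $\operatorname{dist}(t,T)/2$ and $\operatorname{dist}(t,T)$. The *information* is the symmetric matrix $\mathcal I$ given by

$$
v^\top\mathcal Iv=m\,\min\Big\{\int_0^1\big(\dot u^\top H\dot u+V\,u^\top Qu\big)dt:\ u(\tau)=v,\ u(0)=u(1)=0\Big\},\tag{2.2}
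$$

where $u:[0,1]\to\mathbb R^d$ is absolutely continuous. Its order is governed by the numbers $h$ and $r$ defined by

$$
h\int_{\tau-h}^{\tau+h}V(t)\,dt=1,\qquad r=\sqrt{h/m}.\tag{2.3}
$$

The length $h$ is Otelbaev's averaging scale from Sturm–Liouville theory.

Let $\delta=(\log(n/m))^{-1/3}$. We speak of the *interval case* if $[\tau-\delta,\tau+\delta]\subset T$. Put $\ell=h$ in the interval case and $\ell=\varepsilon$ otherwise. We use two conditions on the sample sizes.

**(B1)** $m/n\to0$. Moreover, $m\ge n^{3/5}$ in the interval case and $m\ge n^{2/3}\log n$ otherwise.

**(B2)** $m/n\to0$ and $r=o(\ell^k)$.

Condition (B2) holds for every $T$ if $n^{2k/(2k+1)}\le m=o(n)$. In the interval case it is equivalent to $n^{(2k-1)/(2k+1)}\ll m\ll n$. It implies (B1) for large $n$.

### 2.2 An efficient estimator

Let $S=T\cap[\tau-\delta,\tau+\delta]$ and $I=[\tau-\delta^2,\tau+\delta^2]$. For a function $s\mapsto g_s$ on $S$, write $g_{[t]}$ for its linear interpolant, continued as a constant beyond the extreme points of $S$. Let $G$ be the continuous matrix function that vanishes outside $I$ and satisfies

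$$
H\ddot G=VQG\ \text{ on } I\setminus\{\tau\},\qquad H\big(\dot G(\tau-)-\dot G(\tau+)\big)=\mathrm{Id}.\tag{2.4}
$$

Let $\mathbb P_0$ denote the average over the first $m_0=\lceil\delta m\rceil$ validation observations, $\mathbb P_1$ the average over the remaining ones, and $\mathbb P_2$ the average over the binary sample.

*Step 1: pilot.* From the first $m_0$ validation observations compute ordinary regression quantiles $\check\beta_s$, $s\in S$, choosing basic solutions. Let $\check b$ and $\check L$ be the plug-in versions of $\bar b_\tau$ and $L$, and put

$$
\check\varphi(w)=\frac{\mathbb P_0\mathbf 1\{|W-w|\le\delta,\ |Y^*-W^\top\check\beta_\tau|\le\delta\}}{2\delta\,\mathbb P_0\mathbf 1\{|W-w|\le\delta\}},\qquad \check A=\mathbb P_0[\check\varphi(W)^2WW^\top],
$$

$$
\check H=(\check L\check A^{-1}\check L^\top)^{-1},\qquad
\check Q=\frac{\check\beta_{\tau,1}^2}{2\delta}\,\mathbb P_0\big[\check\varphi(W)XX^\top\mathbf 1\{|W^\top\check\beta_\tau|\le\delta\}\big].
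$$

*Step 2: weights.* Let $\check G$ solve (2.4) with $\check H,\check Q$ in place of $H,Q$, and put $\check\Gamma=V\check G$. We estimate $\tau_w:=F(0|w)$ by

$$
\check\tau_w=s_w-\check\varphi(w)\,w^\top\check\beta_{s_w},\qquad s_w\in\arg\min_{s\in S}|w^\top\check\beta_s|,
$$

and define the instrument $a(w)=\check\Gamma(\check\tau_w)\,\check\beta_{\tau,1}\check\varphi(w)x$.

*Step 3: update.* With $\psi_s=\mathbf 1\{Y^*\le W^\top\check\beta_s\}-s$, compute

$$
\begin{aligned}
R_1&=\mathbb P_1\big[a(W)\psi_{[\check\tau_W]}\big]+(\mathbb P_2-\mathbb P_1)\big[a(W)(1-Y-\check\tau_W)\big],\\
R_2&=\int_I\check\Gamma(t)\,\check Q\check L\check A^{-1}\,\mathbb P_1\big[\check\varphi(W)W(\psi_{[t]}-\psi_\tau)\big]dt,\\
\hat J&=\frac{\check\beta_{\tau,1}}{2\delta\sqrt h}\,\mathbb P_1\big[a(W)X^\top\mathbf 1\{|Y^*|\le\delta\sqrt h\}\big],
\end{aligned}
$$

and set

$$
\hat b_\tau=\check b-\hat J^{-1}(R_1-R_2).\tag{2.5}
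$$

These quantities are well defined with probability tending to one. The statistic $R_1$ estimates a weighted average over levels of the pilot's error, with the binary sample serving as a control variate. The statistic $R_2$ removes the difference between this average and the error at $\tau$.

**Theorem 2.1.** *Assume (B1). Along every sequence of distributions in $\mathcal P(T,2,C_0)$, the eigenvalues of $\mathcal I$ are of exact order $r^{-2}$, and*

$$
\mathcal I^{1/2}(\hat b_\tau-\bar b_\tau)\xrightarrow{\mathcal D}\mathcal N(0,\mathrm{Id}_d).
$$

*The convergence also holds with $m\check G(\tau)^{-1}$ in place of $\mathcal I$.*

**Theorem 2.2.** *Assume (B2). Let $P_n\in\mathcal P(T,k,C_0)$, $c\in\mathbb R^d\setminus\{0\}$ and $\sigma_n^2=c^\top\mathcal I^{-1}c$. There are distributions $P_{n,\theta}$ with $P_{n,0}=P_n$ that have the following properties.*

*(i) For every $M$, they belong to $\mathcal P(T,k,2C_0)$ for all $|\theta|\le M$ and all large $n$.*

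*(ii) For every sequence of estimators $\tilde b$ and every bounded, continuous, non-decreasing $\Psi\ge0$,*

$$
\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le M}
E_{n,\theta}\,\Psi\Big(\frac{|c^\top(\tilde b-\bar b_\tau(P_{n,\theta}))|}{\sigma_n}\Big)\ \ge\ E\,\Psi(|\mathcal N(0,1)|).
$$

*Equality holds for $\hat b_\tau$.*

The next result evaluates the bound. For matrices, $A_n\sim B_n$ means $A_n^{-1}B_n\to\mathrm{Id}$, and $\asymp$ refers to all eigenvalues.

**Corollary 2.3.** *Let $m/n\to0$, let $\tau$ be fixed, and let $T$ be fixed except in (b).*

*(a) If $\tau$ is an isolated point of $T$, then $\mathcal I\sim2m\log(n/m)\,Q$.*

*(b) If $T=(\tau+K^{-1}\mathbb Z)\cap(0,1)$ with $K=K_n\ge2$, then $\mathcal I\asymp m(\Lambda_K+\sqrt{K\Lambda_K})$, where $\Lambda_K=\log(1+n/(mK))$.*

*(c) Suppose that, for some $\alpha\in(0,1]$ and all small $0<s\le x$, the set $\{t:|t-\tau|\le x,\ \operatorname{dist}(t,T)\le s\}$ has Lebesgue measure of exact order $s(x/s)^\alpha$. Then $\mathcal I\asymp m^{1/(1+\alpha)}n^{\alpha/(1+\alpha)}$.*

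*(d) If $\tau$ is an interior point of $T$, then*

$$
\mathcal I\sim2\sqrt{\frac{mn}{\tau(1-\tau)}}\;H\#Q,\qquad H\#Q:=H^{1/2}\big(H^{-1/2}QH^{-1/2}\big)^{1/2}H^{1/2}.
$$

By (a), a fixed finite number of further restrictions adds nothing, even to the constant. By (b), a grid improves the order of the information once $K\gg\log(n/m)$, and it reaches the order of an interval only when $K$ is at least of order $n/m$. The condition in (c) holds at every point of a self-similar Cantor set of dimension $\alpha$, so every intermediate exponent occurs. The matrix $H\#Q$ is the geometric mean of Pusz and Woronowicz (1975).

**Remark 2.4.** The following heuristic explains (2.2). Moving $\bar b_t$ by $u(t)$ generates Fisher information $m\int\dot u^\top H\dot u$ in the validation sample. It also changes the choice probability of an individual with $\tau_w=t$. If $t\notin T$, a fraction $\lambda$ of this change can be undone by bending that individual's quantile function inside the gap of $T$ containing $t$. Bending generates information proportional to $m\lambda^2/\rho(t)$ in the validation sample. The remaining change generates $m(1-\lambda)^2/\varepsilon$ in the binary sample. The minimum of the sum over $\lambda$ is $mV(t)$. ■

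**Remark 2.5.** Validation observations can be discarded, so Theorem 2.2 also gives lower bounds for smaller $m$.

Apply it to an interval containing $T$, with a validation size exceeding $n^{(2k-1)/(2k+1)}$ by a slowly diverging factor. It follows that for $m=O(n^{(2k-1)/(2k+1)})$, and in particular for $m=0$, no set $T$ improves on Horowitz's rate. With a single restriction, the same argument limits the improvement to a factor $\sqrt{\log n}$ for all $m\le n^{2k/(2k+1)}$. For the validation sample alone, the parametric submodels $\beta_t+\theta v(t)$ with a fixed smooth bump $v$ show that $m^{-1/2}$ cannot be improved.

For example, let $k=2$ and $m=n^{3/4}$. The two samples separately give the rates $n^{-3/8}$ and $n^{-2/5}$. Together they give $n^{-2/5}$, up to a logarithm, under a median restriction. They give $n^{-7/16}$ if linearity holds on an interval around the median. ■

## 3 Estimating choice probabilities

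Let $p_w=P(Y=1|W=w)=1-\tau_w$. Suppose that the distribution is fixed, that $T=[t_L,t_U]$, and that the conditions of Section 2 hold at every level in $T$. Fix $w\in\mathcal W$ with $x\ne0$ and $\tau_w\in(t_L,t_U)$.

Set aside $m_0$ validation observations and compute their regression quantiles $\tilde\beta_t$. The rearrangement formula of Kordas (2006) and Volgushev (2013) gives a preliminary level, and a difference quotient gives the density:

$$
\tilde\tau=t_L+\int_T\mathbf 1\{w^\top\tilde\beta_t<0\}dt,\qquad
\tilde\varphi=\frac{m^{-1/4}}{w^\top(\tilde\beta_{\tilde\tau+m^{-1/4}}-\tilde\beta_{\tilde\tau})}.
$$

Compute $\hat b_{\tilde\tau}$ from the remaining data and put $\hat p_w=1-\tilde\tau+\tilde\beta_{\tilde\tau,1}\tilde\varphi\,(z+x^\top\hat b_{\tilde\tau})$.

**Theorem 3.1.** *Let $n^{3/5}\ll m\ll n$, and evaluate $H$ and $Q$ at $\tau=\tau_w$. Then*

$$
(mn)^{1/4}(\hat p_w-p_w)\xrightarrow{\mathcal D}
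\mathcal N\Big(0,\ \tfrac12\sqrt{p_w(1-p_w)}\ \beta_{\tau,1}^2f(0|w)^2\,x^\top(H\#Q)^{-1}x\Big).
$$

*Under (B2), the lower bound of Theorem 2.2 holds for $p_w$ with this variance.*

The limit is centred, so confidence intervals require no undersmoothing.

## 4 Comments on implementation and scope

The estimator (2.5) uses linear programming, the linear boundary value problem (2.4), and sample averages. No score function is maximized, because the validation sample supplies a consistent starting point. The auxiliary sequences built from $\delta$ were chosen to keep the proofs short. They converge slowly, and we make no claim about their finite-sample performance.

It matters that the two samples come from the same population, since this centres the control variate in $R_1$. We also do not determine the optimal rate for a general set $T$ when (B2) fails. Theorem 2.1 still applies under (B1), but smoothness may then allow an estimator to bridge short gaps of $T$ and do better.

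## 5 Appendix: Proofs

### 5.1 Proofs for Section 2

Throughout, $n$ is large and constants may depend on $d,k,C_0$. By passing to subsequences, we may assume that the interval case holds for all $n$ or for none. Put

$$
I^+=[\tau-2\delta^2,\tau+2\delta^2],\quad D(w)=\beta_{\tau,1}\varphi(w)x,\quad \nu=m_0^{-1/2},\quad\kappa=m^{-3/4}\log n .
$$

We first collect some elementary facts.

*Orders of magnitude.* From $1/(|t-\tau|+\varepsilon)\le V(t)\le1/\varepsilon$ we obtain $h\ge\sqrt{\varepsilon/2}$ and $1\ge2h\log(1+h/\varepsilon)\ge h\log(n/m)$. In the interval case $h=\sqrt{\varepsilon/2}$. Hence

$$
\varepsilon\le\ell\le h\le\delta^3,\qquad \ell^2\le\varepsilon .\tag{5.1}
$$

These bounds give the statements following (B2). In particular, outside the interval case (B2) forces $m\gg n^{7/9}$. Under (B1) we have $\varepsilon\ge m^{-2/3}/C$ and $\delta\ge(\log n)^{-1/3}$, and

$$
\nu=o(\delta\ell),\qquad \kappa=o(\varepsilon\wedge r),\qquad \nu h+\delta\nu\sqrt h=o(r),\qquad m\varepsilon\delta^3\sqrt h\to\infty.\tag{5.2}
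$$

*Local identities.* By (D2) and (Q), for $t$ near $\tau$,

$$
\partial_tq_t(w)=\{1+O(|t-\tau|)\}/\varphi(w).\tag{5.3}
$$

Thus $|w^\top\beta_\tau|\asymp|\tau_w-\tau|$ when either side is small. Differentiating $F(w^\top\beta_\tau|w)=\tau$ in $z$ gives $\partial_z\tau_w=-\beta_{\tau,1}\varphi(w)$ on the hyperplane $w^\top\beta_\tau=0$. Since $\partial_z\tau_w$ is Lipschitz in $z$, we can change variables from $z$ to $\tau_w$ near this hyperplane, for each $x$. It follows that $\tau_W$ has a bounded density on $I^+$, and that for $g$ supported on $I^+$,

$$
E[g(\tau_W)D(W)D(W)^\top]=\int g(t)\{Q+O(\delta)\}dt.\tag{5.4}
$$

The identity $w^\top v=\beta_{\tau,1}x^\top Lv+v_1w^\top\beta_\tau/\beta_{\tau,1}$ gives, for $\tau_w\in I^+$,

$$
\varphi(w)w^\top v=D(w)^\top Lv+O(|\tau_w-\tau|\,|v|).\tag{5.5}
$$

*Interpolation.* Since $\tau\in S$, the interpolant of $s\mapsto|s-\tau|$ is at most $|t-\tau|$. The variable $U=F(Y^*|W)$ is uniform and independent of $W$. Put $e_t=\mathbf 1\{U\le t\}-t$, so that $1-Y-\tau_W=e_{\tau_W}$ almost surely. For $t\in I^+$ and any $t'$,

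$$
E(e_{[t']}-e_{[t]})^2\le|t'-t|,\qquad E(e_{[t]}-e_t)^2=\{1+O(\delta)\}\rho(t).\tag{5.6}
$$

For the first bound, the difference is, up to sign, the centred version of a $[0,1]$-valued variable with mean at most $|t'-t|$.

For the second, suppose that $t_\pm\in S$ and put $\lambda=(t-t_-)/(t_+-t_-)$. Then $e_{[t]}-e_t$ equals $\lambda-1$ for $U\in(t_-,t]$, equals $\lambda$ for $U\in(t,t_+]$, and vanishes otherwise. Its second moment is $\rho(t)$. If one neighbour is not in $S$, that neighbour is at distance at least $\delta/2$, and both sides are $\{1+O(\delta)\}\operatorname{dist}(t,S)$.

**Proof of Theorem 2.1.** We use Lemmas 5.1 and 5.2, which are stated at the end of this subsection. The order of $\mathcal I$ is given by Lemma 5.1(i). Let $\gamma$ be the function from that lemma, let $\Delta_s=\check\beta_s-\beta_s$, and let $\Theta(t)$ be the interpolant of $s\mapsto|\Delta_s-\Delta_\tau|$.

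We condition on the pilot sample and work on the event that the bounds of Lemma 5.2 hold with a large fixed constant. Its probability can be made arbitrarily close to one. All expectations below are conditional.

*Step 1: the instrument.* Suppose that $\check\tau_w\in I$ or $\tau_w\in I^+$. In the first case $|w^\top\check\beta_{s_w}|\le C\delta$, so in both cases $|\tau_w-\tau|\le C\delta$. By (5.3),

$$
w^\top\check\beta_s=(s-\tau_w)\{1+O(\delta)\}/\varphi(w)+O(\nu),\qquad s\in S .
$$

Hence $|s_w-\tau_w|\le C\{\operatorname{dist}(\tau_w,S)+\nu\}$ and $|\check\tau_w-\tau_w|\le C\{\delta\operatorname{dist}(\tau_w,S)+\nu\}$. In particular, $\check\tau_w\in I$ implies $\tau_w\in I^+$, so $a(w)=0$ unless $\tau_w\in I^+$. For $\tau_w\in I^+$ we have

$$
|\check\tau_w-\tau_w|\le C\{\delta\rho(\tau_w)+\nu\}\le C\delta\{\rho(\tau_w)+\ell\}.\tag{5.7}
$$

Lemma 5.1(iii) now gives

$$
a(w)=\check\Gamma(\tau_w)D(w)+O(\delta\gamma(\tau_w)).\tag{5.8}
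$$

By (5.4) and Lemma 5.1,

$$
E|a(W)|\le C,\qquad E\big[|a(W)||\tau_W-\tau|\big]\le Ch,\qquad E|a(W)|^2\le Ch/\varepsilon,
$$

and $J:=E[a(W)D(W)^\top]=\mathrm{Id}+O(\delta)$.

Since $f(0|w)=\varphi(w)+O(|\tau_w-\tau|)$, we obtain $E\hat J=J+O(\delta\sqrt h+h+\nu)$. The entries of $\hat J$ have variance $O(h/(m\varepsilon\delta\sqrt h))$. By (5.1) and (5.2),

$$
\hat J=J+O_P(\delta\sqrt h).\tag{5.9}
$$

*Step 2: the mean.* For $s\in S$, assumption (M) gives

$$
E[\psi_s|W=w]=\varphi(w)w^\top\Delta_s+O(\nu|s-\tau|+\nu^2).\tag{5.10}
$$

The second term of $R_1$ has mean zero. From (5.5), (5.7) and (5.10),

$$
ER_1=JL\Delta_\tau+E\big[a(W)D(W)^\top L(\Delta_{[\check\tau_W]}-\Delta_\tau)\big]+O(\nu h).
$$

We claim that

$$
|\Delta_{[\check\tau_w]}-\Delta_{[\tau_w]}|\le C\{\delta\Theta(\tau_w)+\kappa\}.
$$

By (5.7), the move from $\tau_w$ to $\check\tau_w$ splits into one of length $O(\delta\rho(\tau_w))$ and one of length $O(\nu)$. The first stays in the gap of $S$ containing $\tau_w$. There $\rho(\tau_w)$ times the absolute slope of the interpolant is at most $\Theta(\tau_w)$. The second changes the interpolant by $O(\kappa)$, by Lemma 5.2(ii). Indeed, it can be split at points of $S$ into at most three pieces, and a piece within a gap of length $g$ contributes at most $C\min(1,\nu/g)\,\kappa(1+g/\nu)$. This proves the claim.

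Together with (5.4) and (5.8), the claim yields

$$
ER_1=JL\Delta_\tau+\int\check\Gamma(t)QL(\Delta_{[t]}-\Delta_\tau)dt+O\Big(\delta\int\gamma\Theta+\kappa+\nu h\Big).
$$

By (5.10) and Lemma 5.2(iv), $ER_2$ equals the integral in this display up to a remainder of the same order. Lemma 5.2(iii) and (5.2) therefore give

$$
E(R_1-R_2)=JL\Delta_\tau+o(r).\tag{5.11}
$$

*Step 3: the variance.* For $\tau_w\in I^+$, the conditional second moment of $1-Y-\check\tau_w$ is $\tau(1-\tau)+O(\delta)$. Thus the binary sample contributes

$$
m^{-1}\int\varepsilon\,\check\Gamma Q\check\Gamma\,dt+o(r^2)\tag{5.12}
$$

to the covariance matrix of $R_1-R_2$.

The summand of $\mathbb P_1$ in $R_1$ is $a(W)\xi$, where $\xi=\psi_{[\check\tau_W]}-(1-Y-\check\tau_W)$. We show that it is within $o(\sqrt h)$ in $L^2$ of the centred vector

$$
N_1=\check\Gamma(\tau_W)D(W)\xi^0,\qquad \xi^0=e_{[\tau_W]}-e_{\tau_W}.
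$$

Note that $E[(\psi_s-e_s)^2|W]\le C\nu$. Outside the interval case, (5.6) and (5.7) give $E[(\xi-\xi^0)^2|W]\le C\delta\{\rho(\tau_W)+\varepsilon\}$ on $\{\tau_W\in I^+\}$. With (5.8), the squared $L^2$ distance is at most $C\delta\int\gamma^2/V=o(h)$.

In the interval case $N_1=0$. For $\tau_w\in I^+$, the function $s\mapsto w^\top\check\beta_s$ changes sign on $S$ and has jumps of size $O(\kappa)$. Hence $w^\top\check\beta_{s_w}$ and $\check\tau_w-s_w$ are $O(\kappa)$, and so is $w^\top\check\beta_{\check\tau_w}$ by Lemma 5.2(ii). It follows that $E[\xi^2|W]\le C\kappa$ and $E|a(W)\xi|^2\le C\kappa h/\varepsilon=o(h)$.

In both cases, (5.4) and (5.6) give

$$
EN_1N_1^\top=\int\rho\,\check\Gamma Q\check\Gamma\,dt+o(h).\tag{5.13}
$$

Next consider the summand of $R_2$. Replacing $\psi$ by $e$ changes it by $O(\sqrt\nu)=o(\sqrt h)$ in $L^2$. We then replace $e_{[t]}$ by $e_t$. The errors from distinct bounded gaps of $S$ are supported on disjoint ranges of $U$, and there are only two unbounded gaps. The squared $L^2$ error is therefore at most

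$$
C\sum_{\text{gaps }\mathcal G}\Big(\int_{\mathcal G\cap I}\gamma\sqrt\rho\Big)^2\le C\delta^2\int\gamma^2\rho=o(h).
$$

Since $\check\Gamma\check Q=\ddot{\check G}\check H$ on $I\setminus\{\tau\}$, integration on each side of $\tau$ and Lemma 5.1 give

$$
\int_I\check\Gamma(t)\check Q\,(e_t-e_\tau)dt=-\dot{\check G}(U)\check H+O(h/\delta^2)\mathbf 1\{U\in I\}+O(h).
$$

The two remainders have squared $L^2$ norm $O(h^2/\delta^2)=o(h)$. So the summand of $R_2$ is within $o(\sqrt h)$ in $L^2$ of the centred vector $N_2=-\dot{\check G}(U)HLA^{-1}\varphi(W)W$, and

$$
EN_2N_2^\top=\int\dot{\check G}H\dot{\check G}\,dt.\tag{5.14}
$$

The vector $N_1$ vanishes outside $\{\tau_W\in I\}$. This event has probability $O(\delta^2)$ and is independent of $U$. By Cauchy–Schwarz, $EN_1N_2^\top=O(\delta h)$.

Adding (5.12)–(5.14) and using $(\rho+\varepsilon)V=1$, we obtain the covariance matrix

$$
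\frac1m\int\big(\dot{\check G}H\dot{\check G}+V\check GQ\check G\big)dt+o(r^2)=\frac{\check G(\tau)}m+o(r^2)=\mathcal I^{-1}+o(r^2).
$$

Here we used Lemma 5.1(i), and the fact that a relative change of $O(\delta)$ in $H$ and $Q$ changes (2.2) by a relative amount $O(\delta)$.

*Step 4: conclusion.* We have $\sup\|\check\Gamma\|\le Ch/\varepsilon$. Hence the summands of the binary average, as well as $N_1/m$ and $N_2/m$, are uniformly $o(r)$. For $N_1$ this uses $\varepsilon\sqrt m\to\infty$ outside the interval case. Lindeberg's theorem and (5.11) show that $\mathcal I^{1/2}(R_1-R_2-JL\Delta_\tau)$ is asymptotically standard normal.

Finally, $\check b-\bar b_\tau=L\Delta_\tau+O(\nu^2)$, so by (5.9),

$$
\hat b_\tau-\bar b_\tau=-\hat J^{-1}(R_1-R_2-JL\Delta_\tau)+O_P(\delta\nu\sqrt h+\nu^2).
$$

The remainder is $o_P(r)$ and $\hat J\to\mathrm{Id}$ in probability. The studentized statement follows from the last display of Step 3. □

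**Proof of Theorem 2.2.** Choose $\eta\to0$ so slowly that $\omega=\eta\ell$ satisfies $r=o(\omega^k)$. Below, *smoothing* means convolution in each variable with a fixed smooth probability density rescaled to $[-\omega,\omega]$.

*Step 1: perturbing the coefficients.* Let $u_0=Gc/\sqrt{m\,c^\top G(\tau)c}$, and let $u$ be its smoothed version, which is supported in $I^+$. By Lemma 5.1, $|u_0|\le Cr$, $|\dot u_0|\le Cr/h$, $c^\top u_0(\tau)\sim\sigma_n$, and

$$
m\int(\dot u_0^\top H\dot u_0+Vu_0^\top Qu_0)\,dt=1.
$$

Smoothing changes the value at $\tau$ by $O(\eta r)$ and does not increase $\int\dot u_0^\top H\dot u_0$. Moreover, $m\int V|u-u_0|^2\le(m\omega^2/\varepsilon)\int|\dot u_0|^2\le C\eta^2$ by (5.1). Thus

$$
c^\top u(\tau)\sim\sigma_n,\qquad m\int(\dot u^\top H\dot u+Vu^\top Qu)\,dt\to1.\tag{5.15}
$$

For the lower limit in (5.15) we used (2.2) and $u(\tau)^\top\mathcal Iu(\tau)\ge(c^\top u(\tau))^2/\sigma_n^2$. Put $v=A^{-1}L^\top Hu$. Then $Lv=u$ and $\dot v^\top A\dot v=\dot u^\top H\dot u$.

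*Step 2: bending in the gaps.* We construct a function $\chi(t,s)$ that vanishes for $t\in T$ and for $|t-\tau|\ge\delta$, has derivatives of order $j$ bounded by $C\omega^{-j}$, and satisfies, uniformly in $s\in I^+$,

$$
\int(\partial_t\chi(t,s))^2dt+\frac{(1-\chi(s,s))^2}{\varepsilon}=\{1+o(1)\}V(s).\tag{5.16}
$$

In the interval case take $\chi=0$. Otherwise $\omega=\eta\varepsilon$. If $s$ and $t$ lie in the same bounded gap $(s_-,s_+)$ of $S\cup\{\tau\pm\delta\}$, let

$$
\Xi(t,s)=\frac{(t\wedge s-s_-)(s_+-t\vee s)}{s_+-s_-},
$$

and let $\Xi=0$ otherwise. Put $\rho'(s)=\Xi(s,s)$, which equals $\{1+O(\delta)\}\rho(s)$ on $I^+$. The function $\Xi$ is $1$-Lipschitz in each variable, $\Xi(t,s)\le\rho'(s)$, and $\int(\partial_t\Xi)^2dt=\rho'(s)$.

Let $\chi$ be the smoothed version of $(\Xi(t,s)-\omega)_+/(\rho'(s)+\varepsilon)$. The support and derivative conditions hold by construction. Before smoothing, this function has local Lipschitz constant $O(1/(\rho'(s)+\varepsilon))$. This and Jensen's inequality give

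$$
1-\chi(s,s)=\frac{\{1+O(\eta)\}\varepsilon}{\rho'(s)+\varepsilon},\qquad
\int(\partial_t\chi)^2dt\le\{1+O(\eta)\}\frac{\rho'(s)+\eta\varepsilon}{(\rho'(s)+\varepsilon)^2}.
$$

The upper bound in (5.16) follows. The lower bound follows from $\chi(s,s)^2\le\rho'(s)\int(\partial_t\chi)^2dt$, which holds because $\chi(\cdot,s)$ vanishes at $s_\pm$.

*Step 3: the submodel.* Put

$$
\zeta(t,w)=w^\top v(t)-\chi(t,\tau_w)\,w^\top v(\tau_w),\qquad \Phi_w(y)=y+\theta\zeta(F(y|w),w).
$$

Let $P_{n,\theta}$ be the law of $(\Phi_W(Y^*),W)$ under $P_n$. The derivatives of $\zeta$ in $(t,z)$ up to order $k$ are $O(r\omega^{-k})=o(1)$. So are the Lipschitz constants of $\zeta$ and $\partial_t\zeta$ in $w$. Thus $\Phi_w$ is increasing, and by the inverse function theorem (D2), (A) and (Q) hold with constant $2C_0$. The law of $W$ is unchanged.

The new quantile function is $q_t(w)+\theta\zeta(t,w)$. For $t\in T$ it equals $w^\top(\beta_t+\theta v(t))$, so (M) holds. This proves (i). Moreover,

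$$
c^\top\{\bar b_\tau(P_{n,\theta})-\bar b_\tau(P_n)\}=\theta c^\top u(\tau)+O(r^2)=\{\theta+o(1)\}\sigma_n.\tag{5.17}
$$

*Step 4: the likelihood.* With $y'=\Phi_w^{-1}(y)$, the likelihood ratio of a validation observation is $f(y'|w)/\{f(y|w)\Phi_w'(y')\}$. It equals one unless $|U-\tau|<\delta$. We have $|y'-y|\le2|\theta\zeta(U,w)|$, and $\Phi_w''$ is bounded. The ratio is therefore

$$
1+\{\theta+o(1)\}s_1+O(|\zeta(U,W)|),\qquad s_1=-\varphi(W)\,\partial_t\zeta(U,W).
$$

The last term is negligible in $L^2$ relative to $s_1$, because $\int\zeta^2dt\le4\delta^2\int(\partial_t\zeta)^2dt$.

The new value of $\tau_w$ is $F(\Phi_w^{-1}(0)|w)=\tau_w-\{\theta+o(1)\}\varphi(w)\zeta(\tau_w,w)$. Hence a binary observation has likelihood ratio $1+\{\theta+o(1)\}s_2$, where

$$
s_2=-\varphi(W)\zeta(\tau_W,W)\frac{1-Y-\tau_W}{\tau(1-\tau)}.
$$

Both scores are centred and tend to zero uniformly.

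The second term of $\zeta$ vanishes unless $\tau_W\in I^+$. As in Step 3 of the previous proof, the cross term in $mEs_1^2$ is therefore $o(1)$. By (5.16),

$$
mEs_1^2+nEs_2^2=m\int\dot v^\top A\dot v\,dt+\{1+o(1)\}\,mE\big[V(\tau_W)\{\varphi(W)W^\top v(\tau_W)\}^2\big]+o(1).
$$

This tends to $1$ by (5.4), (5.5) and (5.15).

Expanding the logarithms shows that the joint log-likelihood ratio is $\theta\mathcal Z_n-\theta^2/2+o_P(1)$, with $\mathcal Z_n$ asymptotically standard normal under $P_n$. In a locally asymptotically normal family with unit information, the Hájek–Le Cam theorem bounds the local minimax risk for $\theta$ below by the risk of a standard normal error [van der Vaart and Wellner (1996), Theorem 3.11.5]. With (5.17), this proves the inequality in (ii). The matrices $H$ and $Q$ change by $o(1)$ along the submodel, so Theorem 2.1 gives equality for $\hat b_\tau$. □

**Proof of Corollary 2.3.** Let $\mathcal E(\lambda)$ be the minimum of $\int(\dot u^2+\lambda Vu^2)$ over scalar $u$ with $u(\tau)=1$ and $u(0)=u(1)=0$. Diagonalizing $H$ and $Q$ simultaneously gives

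$$
\mathcal I=mH^{1/2}\,\mathcal E(H^{-1/2}QH^{-1/2})\,H^{1/2}.\tag{5.18}
$$

(a) Let $\Lambda=\log(1/\varepsilon)$. The integral of $V$ over a small fixed neighbourhood of $\tau$ is $2\Lambda+O(1)$. A fixed tent function thus gives $\mathcal E(\lambda)\le2\lambda\Lambda+O(1)$. The minimizer satisfies $|u(t)-1|^2\le|t-\tau|\mathcal E(\lambda)=o(1)$ for $|t-\tau|\le\Lambda^{-2}$. The integral of $V$ over this range is $2\Lambda-O(\log\Lambda)$. Hence $\mathcal E(\lambda)\sim2\lambda\Lambda$.

(b) For small $x$, the integral $\int_{\tau-x}^{\tau+x}V$ is of order $\log(1+x/\varepsilon)$ if $x\le1/K$, and of order $xK\Lambda_K$ otherwise. If $h\le1/K$, then $1/h\asymp\Lambda_K$ because $h\ge\sqrt{\varepsilon/2}$, and $K\le1/h$. If $h>1/K$, then $1/h\asymp\sqrt{K\Lambda_K}$ and $\Lambda_K\le C/h$. In both cases the claim follows from $\mathcal I\asymp m/h$.

(c) Integrating over the level sets of the distance gives, for small $x\ge\varepsilon$,

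$$
\int_{\tau-x}^{\tau+x}V\asymp1+\int_0^x\frac{s(x/s)^\alpha}{(s+\varepsilon)^2}ds\asymp(x/\varepsilon)^\alpha .
$$

Thus $h\asymp\varepsilon^{\alpha/(1+\alpha)}$.

(d) Formula (5.19) below and Lemma 5.1(i) give $\mathcal E(\lambda)\sim2\sqrt{\lambda/\varepsilon}$. Now apply (5.18). □

**Lemma 5.1.** *Let $m/n\to0$ and $\Gamma=VG$. The following hold uniformly over symmetric $H,Q$ with eigenvalues in a compact subset of $(0,\infty)$.*

*(i) $G$ is symmetric, $\int(\dot GH\dot G+VGQG)=G(\tau)\asymp h$, and $mG(\tau)^{-1}\sim\mathcal I$.*

*(ii) $\|G\|\le Ch$, $\|\dot G(t)\|\le Ch/(h+|t-\tau|)$, and $\int\Gamma Q=\mathrm{Id}+O(\delta)$.*

*(iii) There is a function $\gamma$, supported on $I^+$ and not depending on $H,Q$, such that $\|\Gamma\|\le\gamma$ and*

$$
\int\gamma\le C,\qquad\int\gamma(t)|t-\tau|dt\le Ch,\qquad\int\gamma^2/V\le Ch.
$$

*Moreover, $\|\Gamma(t')-\Gamma(t)\|\le\eta\gamma(t)$ whenever $t\in I^+$, $\eta\le1/4$ and $|t'-t|\le\eta\{\rho(t)+\ell\}$.*

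**Proof.** Let $g_\lambda$ be the scalar solution of (2.4) with $H=1$ and $Q=\lambda$. Then $H^{1/2}G(t)H^{1/2}$ is obtained by applying $\lambda\mapsto g_\lambda(t)$ to the matrix $H^{-1/2}QH^{-1/2}$. It suffices to treat $g=g_\lambda$ with $\lambda$ in a compact interval $[\lambda_0,\lambda_1]\subset(0,\infty)$.

By the maximum principle, $0\le g\le g_{\lambda_0}$. On each side of $\tau$ the function $g$ is convex and vanishes at the endpoint of $I$, so it is monotone there. Therefore $|\dot g(t)|\le\min\{1,g(\tau)/|t-\tau|\}$. Integration by parts gives

$$
\int(\dot g^2+\lambda Vg^2)=g(\tau),\quad
\lambda\int Vg=1-O\big(g(\tau)/\delta^2\big),\quad
\lambda\int Vg\,|t-\tau|\le2g(\tau).
$$

Further, $1/g(\tau)$ is the minimum of $\int(\dot u^2+\lambda Vu^2)$ over $u$ supported in $I$ with $u(\tau)=1$. A tent of half-width $h$ shows that this minimum is at most $(2+\lambda)/h$. Conversely, either $u\ge1/2$ on $[\tau-h,\tau+h]$ or $\int\dot u^2\ge1/(4h)$. The minimum is thus at least $\min(1,\lambda)/(4h)$, and $g(\tau)\asymp h$.

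The minimizer defining $\mathcal E(\lambda)$ takes values in $[0,1]$. Multiplying it by the tent supported on $I$ gives

$$
\mathcal E(\lambda)^{1/2}\le g(\tau)^{-1/2}\le\mathcal E(\lambda)^{1/2}+\sqrt2/\delta.
$$

Since $h\le\delta^3$, we get $\mathcal E(\lambda)g(\tau)\to1$. This proves (i) and (ii).

Outside the interval case, take $\gamma=C\{Vg_{\lambda_0}+h/(h+|t-\tau|)\}$ on $I^+$. The integral bounds follow from the identities above and from $1/V\le|t-\tau|+h$. If $|t'-t|\le\eta/V(t)$, then $V(t')/V(t)=1+O(\eta)$. By (ii), also $V(t)\|G(t')-G(t)\|\le C\eta h/(h+|t-\tau|)$. This gives the last assertion.

In the interval case $V=1/\varepsilon=1/(2h^2)$ on $S$. With $\mu=\sqrt{\lambda/\varepsilon}$,

$$
g(t)=\frac{\sinh(\mu(\delta^2-|t-\tau|))}{2\mu\cosh(\mu\delta^2)},\qquad t\in I.\tag{5.19}
$$

Both $\mu g$ and $|\dot g|$ are at most $e^{-\mu|t-\tau|}$. Hence (iii) holds with $\gamma=Ch^{-1}e^{-|t-\tau|/(Ch)}$ on $I^+$. □

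**Lemma 5.2.** *Under the assumptions of Theorem 2.1:*

*(i) $\sup_{s\in S}|\Delta_s|=O_P(\nu)$.*

*(ii) $\sup_{s,t\in S}|\Delta_t-\Delta_s|/(1+|t-s|/\nu)=O_P(\kappa)$.*

*(iii) $\int\gamma\Theta=O_P(\nu\sqrt h+\kappa)$.*

*(iv) $\sup_w|\check\varphi(w)-\varphi(w)|$ and the errors of $\check A,\check L,\check H,\check Q$ are $O_P(\delta)$.*

**Proof.** We use the following inequality [Chernozhukov, Chetverikov and Kato (2014), Corollary 5.1]. For a uniformly bounded class of VC type whose members have second moment at most $\sigma^2\le1$,

$$
E\sup_g|(\mathbb P_0-P)g|\le C\big\{\nu\sigma\sqrt{\log(C/\sigma)}+\nu^2\log(C/\sigma)\big\}.\tag{5.20}
$$

The convex quantile regression criterion has subgradient $\mathbb P_0[W(\mathbf 1\{Y^*\le W^\top\beta\}-s)]$. By (5.20), this is within $O_P(\nu)$ of its mean, uniformly in $(\beta,s)$. For $s\in S$ the mean is $B_s(\beta-\beta_s)+O(|\beta-\beta_s|^2)$. Here $B_s=E[f(q_s(W)|W)WW^\top]$ is uniformly positive definite and Lipschitz on $[\tau-\delta,\tau+\delta]$. For large $M$, the subgradient therefore points outwards on all spheres $|\beta-\beta_s|=M\nu$ with high probability. This proves (i).

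Almost surely at most $d+1$ residuals vanish, so the subgradient at $\check\beta_s$ is $O(\nu^2)$. Applying (5.20) to differences with $\sigma^2=O(\nu)$ gives, uniformly on $S$,

$$
\Delta_s=\Delta_s^0+O_P(\kappa),\qquad\Delta^0_s=-B_s^{-1}\mathbb P_0[We_s].
$$

The same inequality gives $\sup_{|t-s|\le\nu}|\Delta^0_t-\Delta^0_s|=O_P(\kappa)$ on $[\tau-\delta,\tau+\delta]$. Summing over steps of length $\nu$ proves (ii).

Next, $E|\Delta_s^0-\Delta_\tau^0|\le C\nu|s-\tau|^{1/2}$, and by concavity this bound passes to the interpolant. By Cauchy–Schwarz, $\int\gamma(t)|t-\tau|^{1/2}dt\le C\sqrt h$. This proves (iii).

The numerator and denominator of $\check\varphi$ are empirical measures of sets in VC classes. By (D1), (D2) and (i), its error is $O_P(\delta+\nu\delta^{-d-2})=O_P(\delta)$, uniformly in $w$. The bounds for $\check A,\check L,\check H$ follow. In $\check Q$, replace $\check\varphi$ by $\varphi$, then replace $\mathbb P_0$ by $P$ using (5.20), and integrate over $z$. The total error is $O_P(\delta+\nu/\delta)$. □

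### 5.2 Proof for Section 3

**Proof of Theorem 3.1.** Write $\tau=\tau_w$. The proof of Lemma 5.2(i) gives $\sup_T|\tilde\beta_t-\beta_t|=O_P(\nu)$. By (5.3), $\tilde\tau-\tau=O_P(\nu)$ and $\tilde\varphi-\varphi(w)=O_P(m^{1/4}\nu)$. By (D1) and (Q), the map $t\mapsto\beta_t$ is Lipschitz. Using (5.3) again,

$$
\tilde\tau-\tau=\beta_{\tau,1}\varphi(w)(z+x^\top\bar b_{\tilde\tau})+O_P(\nu^2).
$$

Theorem 2.1 allows the level to depend on $n$, so it applies conditionally on the observations set aside. Since $m^{1/4}\nu^2\le\kappa=o(r)$, we obtain

$$
\hat p_w-p_w=D(w)^\top(\hat b_{\tilde\tau}-\bar b_{\tilde\tau})+o_P(r).
$$

The matrices $H$ and $Q$ are continuous in the level, and the proof of Corollary 2.3(d) is uniform near $\tau$. This gives the stated limit.

For the lower bound, use the submodel of Theorem 2.2 with $c=D(w)$. It has $\chi=0$, and by (5.5) it changes $p_w$ by $\{\theta+o(1)\}D(w)^\top u(\tau)=\{\theta+o(1)\}\sigma_n$. This replaces (5.17), and the rest of the argument is unchanged. □
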